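# Can true auxiliary information worsen the empirical likelihood estimator of a regression error distribution?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiwitt, Nagel and Neumeyer estimate the error distribution in nonparametric regression by reweighting the residuals so that they satisfy known moment restrictions. We ask which restrictions are guaranteed to help, in terms of first order asymptotic risk and under their regularity conditions. Imposing the zero mean never increases the integrated mean squared error, whatever the error density. Adding any further real analytic restrictions, subject to a growth condition and not satisfied by identically zero errors, makes the estimator worse than the unweighted one for some normal mixture. With two known moments the loss is at most a universal factor, and with three or more it is unbounded. For densities with finite Fisher information we find the exact worst factor by which further restrictions can raise the pointwise risk once the mean is imposed. In the heteroscedastic model the zero mean remains safe, while imposing the unit variance as well can cause an unbounded loss.

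Short title: Safe and harmful auxiliary information

AMS Classification: 62G08, 62G20, 62G30

Keywords and Phrases: auxiliary information, empirical likelihood, error distribution, Kantorovich inequality, zero-bias transform

## 1 Introduction

Consider the regression model
$$Y_i=m(X_i)+\varepsilon_i\qquad(i=1,\dots,n),$$
whose centered errors have distribution function $F$, density $f$ and variance $\sigma^2$. The usual estimator of $F$ is the empirical distribution function $\hat F_n$ of the residuals $\hat\varepsilon_i=Y_i-\hat m(X_i)$ [see Akritas and Van Keilegom (2001)].

Suppose that $E[g(\varepsilon)]=0$ for a known function $g$. Kiwitt, Nagel and Neumeyer (2008), cited as KNN below, propose the estimator
$$\overline F_n(y)=\sum_{i=1}^np_iI\{\hat\varepsilon_i\le y\},$$
where the probabilities $p_i$ maximize $\prod p_i$ subject to $\sum p_ig(\hat\varepsilon_i)=0$.

For an observed sample this reweighting cannot increase the asymptotic variance [Qin and Lawless (1994), Zhang (1997)]. KNN point out that the guarantee is lost for residuals, and they compare the estimators in examples. Their main example is $g(\varepsilon)=\varepsilon$. Here the variance is unchanged, and the smoothing bias changes from a multiple of $f$ to the same multiple of $f-f^*$, where
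$$f^*(y)=\sigma^{-2}E[\varepsilon I\{\varepsilon>y\}].\tag{1.1}$$
This is the zero-bias density of Goldstein and Reinert (1997). The new bias vanishes for normal errors, and KNN also report a reduction for Student and Gumbel errors.

Later, Hjort, McKeague and Van Keilegom (2009) derived limit laws of empirical likelihood ratios with estimated nuisance functions. Oryshchenko and Smith (2019) studied weighted residual estimators in models with a finite dimensional parameter. They too note that a gain is not assured, although they expect one from the zero mean. We know of no comparison of $\overline F_n$ with $\hat F_n$ that holds over all error distributions.

In this paper we ask which information is *safe*, in the sense that it increases the integrated asymptotic risk for no error distribution that satisfies it. Under the assumptions of section 2 the answers are as follows.

- The zero mean is safe. This also holds for the Cramér–von Mises and Anderson–Darling weights.
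- No real analytic enlargement $g$ of the zero mean restriction is safe, provided $g(0)\ne0$ and $g''$ grows at most polynomially.
- Knowing the first two moments can hurt only by a bounded factor. Knowing the first three can hurt by an arbitrary factor, even with undersmoothing.
- If the Fisher information is finite and the mean is imposed, the worst pointwise effect of further restrictions is an explicit factor. It equals one only for normal errors.

Section 2 defines the risk and section 3 states these results. Section 4 treats the heteroscedastic model and section 5 contains examples. All proofs are in the appendix.

## 2 Model and assumptions

We use the setting of KNN and the numbering of their preprint of October 2005.

**(M)** The design, the regression function and the Nadaraya–Watson estimator $\hat m$ with bandwidth $h$ satisfy conditions (M1), (K) and (H) of KNN. In particular $m$ is twice continuously differentiable and $nh^4=O(1)$. The errors are independent, identically distributed and independent of the design.

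**(F)** The errors have mean zero, finite variance and a bounded, Hölder continuous, everywhere positive density.

**(G)** The function $g:\mathbb R\to\mathbb R^k$ is continuously differentiable, $E[g(\varepsilon)]=0$, $E|g'(\varepsilon)|<\infty$, and $\Sigma=E[g(\varepsilon)g(\varepsilon)^T]$ is finite and positive definite. The smoothness conditions (G1) and (G2) of KNN hold.

**(C)** The information includes the zero mean: $g_1(y)=y$.

Conditions (G1) and (G2) hold in the three cases that we construct:

- polynomials of degree at most $k$, when $E\varepsilon^{2k}<\infty$;
- smooth functions with compactly supported derivative;
- functions whose second derivative grows at most polynomially, when $F$ is a finite normal mixture.

Put $U(y)=E[g(\varepsilon)I\{\varepsilon\le y\}]$ and
$$r_{g,y}(x)=I\{x\le y\}-F(y)-U(y)^T\Sigma^{-1}g(x),\qquad b_g(y)=f(y)+U(y)^T\Sigma^{-1}E[g'(\varepsilon)].$$
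Under (M), (F), (G) and their conditions (S1), (S2) for the existence of the weights, Theorem 3.3 of KNN gives, uniformly in $y$,
$$\overline F_n(y)-F(y)=h^2B\,b_g(y)+\frac1n\sum_{i=1}^n\big(r_{g,y}(\varepsilon_i)+b_g(y)\varepsilon_i\big)+o_P(n^{-1/2}),\tag{2.1}$$
together with weak convergence. The expansion for $\hat F_n$ is obtained by deleting the terms that contain $U$. The constant $B$ does not depend on $F$ or $g$, and its value plays no role here.

Let $\sqrt n\,h^2B\to\beta\in\mathbb R$, so that undersmoothing gives $\beta=0$. As in KNN, the risk is the asymptotic variance plus the squared asymptotic bias:
$$R_g(y)=E\big[(r_{g,y}(\varepsilon)+b_g(y)\varepsilon)^2\big]+\beta^2b_g^2(y),\qquad \mathcal R_g=\int R_g(y)\,dy.$$
All our theorems concern these quantities. By weak and monotone convergence,
$$\mathcal R_g=\lim_{A\to\infty}\lim_{n\to\infty}E\min\Big(A,\ n\int_{-A}^A(\overline F_n-F)^2\,dy\Big).$$
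Under (C) the function $r_{g,y}$ is orthogonal to $\varepsilon$, and therefore
$$R_g(y)=V_g(y)+(\sigma^2+\beta^2)\,b_g^2(y),\qquad V_g(y)=E[r_{g,y}^2(\varepsilon)].\tag{2.2}$$

A subscript $k\geq1$ refers to knowledge of the first $k$ moments, that is, $g_j(y)=y^j-E\varepsilon^j$ for $j\le k$. The subscript $0$ refers to $\hat F_n$. Thus
$$b_1=f-f^*,\qquad V_1=F(1-F)-\sigma^2f^{*2}.$$
We have $V_1(y)>0$ for all $y$, because $I\{\varepsilon\le y\}$ is not an affine function of $\varepsilon$. The norm of $L^2(dy)$ is written $\|\cdot\|$.

## 3 Main asymptotic results

We begin with the restriction that the model itself supplies.

**Theorem 3.1** *Assume (F).*

*(i) The integrated risks of the unweighted and the mean-constrained estimator are*
$$\mathcal R_0=(\sigma^2+\beta^2)\|f\|^2,\qquad \mathcal R_1=\mathcal R_0-\frac{\beta^2}{\sigma^2}\int V_1(y)\,dy.$$
*In particular $\|f-f^*\|<\|f\|$, and $\mathcal R_1<\mathcal R_0$ whenever $\beta\ne0$.*

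*(ii) If $\beta\neq0$, then also*
$$\int(R_0-R_1)\,dF>0,\qquad \int\frac{R_0-R_1}{F(1-F)}\,dF\ge\frac{7\beta^2}{18\sigma^2}.$$

So the integrated squared bias falls by $\beta^2/\sigma^2$ times the integrated variance that the mean-constrained estimator would have if the errors were observed.

The formula for $\mathcal R_0$ has a further consequence. For normal errors, residuals are known to give a smaller variance than the true errors. After integration, log-concavity suffices.

**Corollary 3.2** *Assume (F), let $f$ be log-concave and let $\beta=0$. Then $\mathcal R_0=\mathcal R_1\le\int F(1-F)\,dy$. The ratio of the two sides can be arbitrarily close to one.*

The next theorem shows that the guarantee of Theorem 3.1 (i) is lost as soon as more is known.

**Theorem 3.3** *Let $g:\mathbb R\to\mathbb R^k$, $k\ge2$, be real analytic and satisfy (C). Assume that $g(0)\ne0$, that $g''$ grows at most polynomially, and that (F) and (G) hold for at least one distribution. Then there is a mixture of $k+1$ normal distributions which satisfies (F) and (G) and for which*
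$$\mathcal R_g>\mathcal R_0\qquad\text{for every }\beta\in\mathbb R.$$

The condition $g(0)\ne0$ says that the information rules out errors that vanish identically. It holds, for example, whenever the variance is among the known quantities.

For moment information, the size of the possible loss depends on the number of moments.

**Theorem 3.4** *Fix $\beta\in\mathbb R$. Let $\rho_k$ be the supremum of $\mathcal R_k/\mathcal R_0$ over all distributions that satisfy (F) and $E\varepsilon^{2k}<\infty$. Then*
$$\rho_1=1,\qquad 1<\rho_2\le49,\qquad \rho_k=\infty\quad(k\ge3).$$
*For $k\ge3$, the mixtures $\frac12N(-1,s^{2k-2})+\frac12N(1,s^2)$ satisfy $\liminf_{s\downarrow0}s^{k-2}\,\mathcal R_k/\mathcal R_0>0$.*

Finally we fix the distribution and vary the information. Write $\tilde g\subset g$ if the components of $\tilde g$ are among those of $g$.

**Theorem 3.5** *Assume (F), and let $f$ be absolutely continuous with $J=\int f'^2/f<\infty$. Put*
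$$\kappa=1+(\sigma^2+\beta^2)(J-\sigma^{-2}).$$
*Then*
$$\sup_{y\in\mathbb R}\ \sup_{\tilde g\subset g}\ \frac{R_g(y)}{R_{\tilde g}(y)}=\frac{(1+\kappa)^2}{4\kappa},$$
*where $\tilde g$ and $g$ range over all functions, of any dimension, that satisfy (G) and (C). The right hand side equals one if and only if the errors are normal. Moreover, $\mathcal R_g\le\frac{(1+\kappa)^2}{4\kappa}\mathcal R_0$ for every such $g$.*

**Remark 3.6** These results describe the estimator of KNN, not the best possible use of the information. The losses come from weights that ignore the estimation of $m$. Likewise, Theorem 3.1 is not an optimality statement: by Remark 3.6 of KNN, subtracting the mean residual removes the first order bias altogether. We do not determine the exact value of $\rho_2$, and Theorem 3.3 leaves open the case $g(0)=0$.

## 4 The heteroscedastic case

Now let $Y_i=m(X_i)+\sigma(X_i)\varepsilon_i$, and use standardized residuals. We impose the assumptions of Theorem 4.2 of KNN. For the errors these are mean zero, unit variance, a finite fourth moment, and a positive, continuously differentiable density with $yf(y)$ and $y^2f'(y)$ bounded.

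There are now two bias constants $B_1,B_2$. Let $\sqrt n\,h^2B_j\to\beta_j$ and put $\xi(y)=\beta_1+\beta_2y$. By that theorem, the asymptotic bias of $\sqrt n(\overline F_n-F)$ is
$$\xi(y)f(y)+U(y)^T\Sigma^{-1}E[\xi(\varepsilon)g'(\varepsilon)].\tag{4.1}$$
The asymptotic variance is the same for $\hat F_n$, for $g(y)=y$ and for $g(y)=(y,y^2-1)^T$. Denote the integrated risks of these three estimators by $\mathcal R_0^{\rm het}$, $\mathcal R_1^{\rm het}$ and $\mathcal R_2^{\rm het}$.

**Theorem 4.1** *Under these assumptions, for all $\beta_1,\beta_2$,*
$$\mathcal R_1^{\rm het}=\mathcal R_0^{\rm het}-\beta_1^2\int V_1(y)\,dy.$$
*In contrast, $\mathcal R_2^{\rm het}/\mathcal R_0^{\rm het}$ is unbounded as $F$ ranges over standardized mixtures of two normal distributions and $(\beta_1,\beta_2)$ ranges over $\mathbb R^2$.*

Thus the bias reduction seen in Example 5.6 of KNN, where both model restrictions are imposed, does not hold for all error distributions.

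## 5 Discussion of the asymptotic results

**Example 5.1** The improvement in Theorem 3.1 need not be pointwise. By (B.1) below, for $\beta\ne0$ we have $R_1(y)\le R_0(y)$ exactly when $f^*(y)\le2f(y)$. For Student's $t_3$ distribution, $f^*(y)/f(y)=(3+y^2)/6$. So the reweighting increases the risk at every $|y|>3$.

**Example 5.2** For $\beta=0$ we have $\kappa=\sigma^2J$ and $R_1=R_0$. Theorem 3.5 then bounds the variance ratio $R_g(y)/R_0(y)$ for every $y$ and every $g$ satisfying (G) and (C). For the distributions considered by KNN the possible loss is small.

| Errors | $\sigma^2J$ | Bound |
|---|---|---|
| normal | $1$ | $1$ |
| $t_5$ | $5/4$ | $81/80$ |
| Gumbel | $\pi^2/6$ | $1.064$ |
| $t_3$ | $2$ | $9/8$ |

**Example 5.3** Example 2.1 of KNN suggests $g(y)=(y,y^2-\sigma^2,y^3)^T$. In the mixture of Theorem 3.4 with $k=3$, give the second component the weight $\frac12+\frac38(s^2-s^4)$. Then the third central moment vanishes. The proof uses only that the weights tend to $\frac12$, and $\|b_3\|/\|f\|$ is invariant under affine maps. After centering and rescaling, $\mathcal R_g/\mathcal R_0$ is therefore unbounded for this fixed $g$.

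**Example 5.4** For a known zero median, Theorem 3.7 of KNN gives (2.1) with $b_g=f-2f(0)\min(F,1-F)$. Take $F=(1-\sqrt s)N(0,1)+\sqrt s\,N(0,s^2)$. As $s\downarrow0$, the norm $\|f\|$ stays bounded while $f(0)\to\infty$. Since
$$\mathcal R_g^{1/2}\ge\sigma\|b_g\|-\Big(\int F(1-F)\Big)^{1/2},$$
the loss is again unbounded.

## A Appendix: Auxiliary results

Throughout, $\tilde\varepsilon$ is an independent copy of $\varepsilon$, and $Z$ is standard normal with density $\varphi$. Under (G), put $Q=g^T\Sigma^{-1}E[g'(\varepsilon)]$. This is the unique element of $\mathcal V=\operatorname{span}(1,g_1,\dots,g_k)$ with
$$E[Q(\varepsilon)H(\varepsilon)]=E[H'(\varepsilon)]\qquad\text{for all }H\in\mathcal V.\tag{A.1}$$
In terms of $Q$,
$$b_g=f-c,\qquad c(y)=E[Q(\varepsilon)I\{\varepsilon>y\}].\tag{A.2}$$

**Lemma A.1** *Let $\varepsilon$ have any distribution with finite variance. Let $Q$ be any function with $EQ(\varepsilon)=0$ and $EQ^2(\varepsilon)<\infty$, and define $c$ as in (A.2). Then*
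$$\|c\|^2=-\tfrac12E\big[Q(\varepsilon)Q(\tilde\varepsilon)|\varepsilon-\tilde\varepsilon|\big],\qquad E[c(\varepsilon-)+c(\varepsilon)]=\tfrac12E\big[(Q(\varepsilon)-Q(\tilde\varepsilon))\operatorname{sgn}(\varepsilon-\tilde\varepsilon)\big].$$

**Proof.** For the first identity, insert $|\varepsilon-\tilde\varepsilon|=\int(I\{\varepsilon>y\}-I\{\tilde\varepsilon>y\})^2dy$ and use Fubini's theorem and $EQ(\varepsilon)=0$. For the second, note that $c(y-)+c(y)=E[Q(\varepsilon)\operatorname{sgn}(\varepsilon-y)]$. Put $y=\tilde\varepsilon$ and symmetrize. $\square$

Under (F), write $u=\sigma^2f^*$. The choice $Q(y)=y$ gives
$$2\int fu=\tfrac12E|\varepsilon-\tilde\varepsilon|=\int F(1-F).\tag{A.3}$$
This is the classical covariance formula for Gini's mean difference [Stuart (1954)].

For the next two lemmas let $g$ be as in Theorem 3.3, and put
$$\gamma=(1,g^T)^T,\qquad e=(1,0,\dots,0)^T\in\mathbb R^{k+1}.$$
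The components of $\gamma$ are linearly independent, and the information reads $E\gamma(\varepsilon)=e$.

The point $e$ is interior to the convex cone generated by $\gamma(\mathbb R)$. Otherwise some $\lambda\ne0$ would satisfy $\lambda^T\gamma\ge0\ge\lambda^Te$. Integrating against a positive density with $E\gamma(\varepsilon)=e$ would then give $\lambda^T\gamma\equiv0$.

Suppose that $\gamma(x_0),\dots,\gamma(x_k)$ is a basis. Define numbers $p_i$ and $w_i$ by
$$\sum_ip_i\gamma(x_i)=e,\qquad\sum_iw_i\gamma(x_i)=\sum_ip_i\gamma'(x_i),$$
and put
$$c(y)=\sum_iw_iI\{x_i>y\},\qquad\Delta=\|c\|^2-\sum_ip_i\big(c(x_i-)+c(x_i)\big).\tag{A.4}$$
Since $\sum w_i=0$, the function $c$ has bounded support. The number $\Delta$ depends continuously on the nodes.

**Lemma A.2** *If all $p_i>0$ and $\Delta>0$, then some mixture of $k+1$ normal distributions satisfies (F), (G) and $\|b_g\|>\|f\|$.*

**Proof.** For small $s$, the system $\sum_ip_i(s)E\gamma(x_i+sZ)=e$ has a unique solution, and $p_i(s)\to p_i>0$. Hence $F_s=\sum p_i(s)N(x_i,s^2)$ is a distribution with $Eg(\varepsilon)=0$.

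As $s\downarrow0$, the quantities $\Sigma$ and $Eg'(\varepsilon)$ converge to their values under $\sum p_i\delta_{x_i}$. The limit of $\Sigma$ is positive definite. So the coefficients of $Q$ converge, and by (A.1) the limit satisfies $p_iQ(x_i)=w_i$.

Both integrands on the right hand sides in Lemma A.1 are continuous in $(\varepsilon,\tilde\varepsilon)$ and grow at most polynomially. By (A.2) and dominated convergence, $\|b_g\|^2-\|f\|^2\to\Delta$. $\square$

For $1\le j\le k$, let $S_j$ be the set of $x\in\mathbb R^j$ such that $\gamma(x_1),\dots,\gamma(x_j)$ are linearly independent and $e=\sum p_i\gamma(x_i)$ with all $p_i>0$. For such $x$ put $a=\sum p_i\gamma'(x_i)$. Let $P=P(x)$ be the orthogonal projection onto the orthogonal complement of $\gamma(x_1),\dots,\gamma(x_j)$. It is nonzero, and it is smooth in $x$ wherever these vectors are independent.

**Lemma A.3** *There are $2\le j\le k$ and $x\in S_j$ such that $Pa\ne0$ and $P\gamma'(x_i)=\alpha_iPa$ for some numbers $\alpha_1,\dots,\alpha_j$.*

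**Proof.** The set $S_1$ is empty, because $g_1(y)=y$ and $g(0)\ne0$. Let $j\ge2$. Differentiating $P\gamma(x_l)=0$ gives
$$(\partial_iP)\gamma(x_l)=-I\{i=l\}\,P\gamma'(x_i).\tag{A.5}$$
So at a point of $S_j$ the Jacobian matrix of $x\mapsto P(x)e$ has columns $-p_iP\gamma'(x_i)$. It maps $\mathbf 1=(1,\dots,1)^T$ to $-Pa$. We need a point where this matrix has rank one and $Pa\ne0$.

Call all other points of $S_j$ exceptional. We first show that their image under $\pi(x)=(x_2-x_1,\dots,x_j-x_1)$ is a null set in $\mathbb R^{j-1}$. Recall that $Pe=0$ on $S_j$.

*Rank at least two.* Two coordinates of $Pe$ vanish and have independent gradients. These points lie in finitely many submanifolds of dimension $j-2$, whose images are null.

*Rank one and $Pa=0$.* For some coordinate $D$ of $Pe$, the point lies on the hypersurface $\{D=0,\ \nabla D\ne0\}$, and $\mathbf 1$ is tangent there. Since $\pi(\mathbf 1)=0$, the point is critical for the restriction of $\pi$ to this hypersurface. Sard's theorem applies.

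*Rank zero.* By (A.5), $(\partial_iP)(I-P)=0$. Differentiating $P^2=P$ gives $P\,\partial_iP=0$, and by symmetry $\partial_iP=0$. The function $y\mapsto P\gamma(y)$ is analytic and not identically zero. So there is a least $m_i$ with $P\gamma^{(m_i)}(x_i)\ne0$. The map
$$z\mapsto\big(P(z)\gamma^{(m_i-1)}(z_i)\big)_{i\le j}$$
vanishes at $x$ and has an injective differential there. Hence $x$ is isolated among the rank zero points with the same $(m_1,\dots,m_j)$. There are thus only countably many points of rank zero.

It remains to find a point that is not exceptional. Choose $y_1,\dots,y_N$ such that $e$ is interior to the cone generated by the $\gamma(y_l)$. This property is open in $\mathbb R^N$. We may therefore assume that $\pi$ maps no subtuple into one of the null sets above.

Let $T$ be the largest $t$ for which $e$ lies in the cone generated by the $\gamma(y_l+t)$. It exists: the coefficients sum to one, so the set of such $t$ is closed, and (C) bounds it from above. By Carathéodory's theorem, $e$ is a positive combination of $j$ independent vectors $\gamma(y_l+T)$. If $j=k+1$, this would persist beyond $T$. So $2\le j\le k$, and we have a point of $S_j$. It is not exceptional, because $\pi$ is unchanged by a common shift. $\square$

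## B Appendix: Proofs of main results

### Proof of Theorem 3.1

(i) By definition,
$$R_0=F(1-F)-2fu+(\sigma^2+\beta^2)f^2=V_1+\sigma^2b_1^2+\beta^2f^2.$$
The first expression and (A.3) give the formula for $\mathcal R_0$. The second expression and (2.2) give
$$R_0-R_1=\beta^2(f^2-b_1^2)=\beta^2(2ff^*-f^{*2}).\tag{B.1}$$
Using (A.3) again,
$$\int(2ff^*-f^{*2})=\sigma^{-2}\int\big(F(1-F)-\sigma^2f^{*2}\big)=\sigma^{-2}\int V_1>0.$$

(ii) The function $v(t)=u(F^{-1}(t))=\int_t^1F^{-1}$ is concave on $[0,1]$, vanishes at both ends, and satisfies $\int v'^2=\sigma^2$.

Berwald's (1947) inequality states that $((p+1)\int_0^1v^p)^{1/p}$ is nonincreasing in $p>0$ for concave $v\ge0$. Hence
$$\int v^2\le\tfrac43\Big(\int v\Big)^2,\qquad\Big(\int\sqrt v\Big)^2\ge\tfrac89\int v.\tag{B.2}$$
Since $f^*$ is a probability density, (B.2) and Jensen's inequality give
$$\int f^{*2}\,dF\le\tfrac43\Big(\int ff^*\,dy\Big)^2\le\tfrac43\int f^2f^*\,dy=\tfrac43\int ff^*\,dF.$$
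With (B.1), this proves the first claim.

For the second claim, the Cauchy–Schwarz inequality and (A.3) give
$$\Big(\int\sqrt v\Big)^2\le\int\frac{uf^2}{F(1-F)}\,dy\int F(1-F)\,dy=\int\frac{2uf}{F(1-F)}\,dF\cdot\int v.$$
By (B.2), the first factor on the right is at least $8/9$.

Theorem 262 of Hardy, Littlewood and Pólya (1952) states that $\int_0^1v^2/(t(1-t))\,dt\le\frac12\int_0^1v'^2$ when $v(0)=v(1)=0$. Therefore
$$\int\frac{2ff^*-f^{*2}}{F(1-F)}\,dF\ge\frac1{\sigma^2}\Big(\frac89-\frac12\Big)=\frac7{18\sigma^2}.\qquad\square$$

By (2.2) and part (i), every $g$ satisfying (C) obeys
$$\mathcal R_g/\mathcal R_0\ge\|b_g\|^2/\|f\|^2\qquad\text{for all }\beta.\tag{B.3}$$

### Proof of Corollary 3.2

We use a moment inequality of the type given by Karlin, Proschan and Barlow (1961). Let $q_0$ be the density of $\varepsilon-\tilde\varepsilon$, and put $q_j(z)=\int_z^\infty q_{j-1}$. Convolution and tail integration preserve log-concavity. Log-concavity of $q_2$ and $q_3$ gives $q_0q_2\le q_1^2$ and $q_1q_3\le q_2^2$, so $q_0q_3\le q_1q_2$. At zero,
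$$q_0=\|f\|^2,\qquad q_1=\tfrac12,\qquad q_2=\int F(1-F),\qquad q_3=\tfrac12\sigma^2.$$
Hence $\sigma^2\|f\|^2\le\int F(1-F)$.

For the centered standard exponential distribution both sides equal $\frac12$. Its convolutions with $N(0,s^2)$ are log-concave and satisfy (F), and both sides converge as $s\downarrow0$. $\square$

### Proof of Theorem 3.3

By (B.3) and Lemma A.2, it suffices to find $k+1$ nodes with positive weights and $\Delta>0$. Take $x_1,\dots,x_j$ from Lemma A.3. We have $\sum p_i\alpha_i=1$ and $j\ge2$. After relabelling, $p_1\alpha_1\le\frac12$.

*Step 1: completing the nodes.* If $j=k$, nothing is needed. Otherwise let $\bar\gamma$ be the image of $\gamma$ in the quotient of $\mathbb R^{k+1}$ by the span of $a,\gamma(x_1),\dots,\gamma(x_j)$. This quotient has dimension $d=k-j$. By analyticity,
$$\bar\gamma(x_1+\eta)=\eta^\nu(v+o(1))$$
for some $\nu\ge1$ and some vector $v\ne0$.

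The interior point $e$ is mapped to zero, so finitely many values of $\bar\gamma$ generate the whole quotient as a cone. This persists under small perturbations of their arguments. By analyticity we can arrange that $v$ forms a basis together with any $d-1$ of them. Carathéodory's theorem then gives $x_{j+1},\dots,x_k$ such that the $\bar\gamma(x_l)$, $l>j$, form a basis in which all coordinates of $v$ are negative.

In either case $a,\gamma(x_1),\dots,\gamma(x_k)$ is a basis of $\mathbb R^{k+1}$. Write
$$\gamma(y)=H(y)\,a+\sum_{i=1}^kL_i(y)\gamma(x_i).$$
The function $H$ is analytic and not identically zero, with $H(x_1)=0$ and $H'(x_1)=\alpha_1$.

*Step 2: adding a node close to $x_1$.* Put $x_0=x_1+\eta$. For small $\eta>0$ we have $H(x_0)\ne0$, and $L_l(x_0)<0$ for $l>j$. So $\gamma(x_0),\dots,\gamma(x_k)$ is a basis. The weights $p_1,\dots,p_j$ are unchanged, the other weights are zero, and
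$$w_0=1/H(x_0),\qquad w_i=-w_0L_i(x_0)\quad(1\le i\le k).$$
Since $L_i(x_0)=I\{i=1\}+O(\eta)$, the function in (A.4) satisfies
$$c(y)=w_0\big(I\{x_1\le y<x_0\}+O(\eta)\big)$$
uniformly in $y$. Hence
$$\Delta\ge w_0^2\,\eta\Big(1+O(\eta)-\big(p_1+O(\eta)\big)\frac{H(x_0)}\eta\Big).$$
The bracket tends to $1-p_1\alpha_1\ge\frac12$. Fix $\eta$ so small that $\Delta>0$.

*Step 3: making the weights positive.* Shift all nodes by $t$, and let $p_i(t)$ be the resulting weights. Differentiating $\sum p_i(t)\gamma(x_i+t)=e$ gives $p_i'(0)=-w_i$.

The weights that vanish at $t=0$ have the indices $0,j+1,\dots,k$. The corresponding $w_i$ are nonzero and all have the sign of $w_0$. So for small $t$ with $tw_0<0$ all weights are positive, and $\Delta$ is still positive. $\square$

### Proof of Theorem 3.4

*One moment.* By Theorem 3.1 and (B.1), $\sigma^2/(\sigma^2+\beta^2)\le\mathcal R_1/\mathcal R_0\le1$. Letting $\sigma\to\infty$ gives $\rho_1=1$.

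*Two moments.* Theorem 3.3 gives $\rho_2>1$. For the upper bound we show
$$\|b_2-b_1\|\le6\|f\|.\tag{B.4}$$
Since $\|b_1\|\le\|f\|$ and $V_2\le V_1$, this implies $\mathcal R_2\le\mathcal R_1+48\mathcal R_0\le49\mathcal R_0$.

Inequality (B.4) is scale invariant, so let $\sigma=1$. Put $\mu_3=E\varepsilon^3$ and
$$H(y)=y^2-\mu_3y-1=(y-x_0)(y-x_1),\qquad l=x_1-x_0\ge|\mu_3|,\qquad\tau^2=EH^2(\varepsilon).$$
The function $H$ is orthogonal to $1$ and $\varepsilon$. Hence
$$b_2-b_1=-\mu_3\tau^{-2}W,\qquad W(y)=E[H(\varepsilon)I\{\varepsilon\le y\}].$$
We have $\int W=-E[\varepsilon H(\varepsilon)]=0$ and $\sup|W|\le\frac12E|H(\varepsilon)|\le\tau/2$.

By the sign pattern of $H$, the function $W$ is positive to the left of some $z\in(x_0,x_1)$ and negative to the right of it. After a reflection we may assume $z\le(x_0+x_1)/2$. Then $|x_0-y|\le2|H(y)|/l$ for $y\le z$. Using $W(z)=0$,
$$\int|W|=2\int_{-\infty}^zW=2E[(x_0-\varepsilon)H(\varepsilon)I\{\varepsilon\le z\}]\le4\tau^2/l.$$
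So $\|W\|^2\le2\tau^3/l$, and $\|b_2-b_1\|^2\le2l/\tau$.

To bound $\tau$ from below, let $D$ be the distance from $\varepsilon$ to $\{x_0,x_1\}$. Then $|H(\varepsilon)|\ge lD/2$. By the Cauchy–Schwarz inequality, $\Pr(D\le t)\le\sqrt{t/t_0}$ with $t_0=1/(4\|f\|^2)$. Hence
$$ED^2\ge\int_0^{t_0}2t\big(1-\sqrt{t/t_0}\big)\,dt=t_0^2/5.$$
It follows that $2l/\tau\le16\sqrt5\,\|f\|^2<36\|f\|^2$, which proves (B.4).

*Three or more moments.* For the mixture in the theorem, use the following basis of the polynomials of degree at most $k$:
$$H_j(y)=\frac{y+1}2\Big(\frac{y-1}s\Big)^j\quad(0\le j\le k-1),\qquad H_k(y)=\frac{1-y}2.$$
As $s\downarrow0$, these functions have the following limits in mean square.

- At $y=1+sZ$: $H_j\to Z^j$ for $j\le k-1$, and $H_k\to0$.
- At $y=-1+s^{k-1}Z$: $H_j\to0$ for $j\le k-2$, $H_{k-1}\to\frac12(-2)^{k-1}Z$, and $H_k\to1$.

So their Gram matrix converges to a positive definite matrix $\Gamma$.

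On the component near $1$, all $H_j'$ are of order at most $1/s$. On the component near $-1$, $s^jH_j'\to\frac12(-2)^j$ for $j\le k-1$. Since $k\ge3$,
$$s^{k-1}E[H_j'(\varepsilon)]\to\tfrac14(-2)^{k-1}I\{j=k-1\}\qquad(0\le j\le k).$$
By (A.1), the coefficient vector of $s^{k-1}Q$ converges to a nonzero multiple of the column of $\Gamma^{-1}$ with index $k-1$. The diagonal entry of this column is positive. Thus $s^{k-1}Q(1+sz)$ converges to a polynomial $q(z)$ of exact degree $k-1$, and
$$s^{k-1}c(1+sz)\to\tfrac12E[q(Z)I\{Z>z\}].$$
The component near $-1$ does not contribute to this limit, because $s^{k-1}Q$ is bounded in $L^2(F)$.

The limit is continuous and not identically zero. Fatou's lemma gives $\liminf s^{2k-3}\|c\|^2>0$, whereas $\|f\|^2=O(s^{1-k})$. The claim follows from $\|b_k\|\ge\|c\|-\|f\|$ and (B.3). $\square$

### Proof of Theorem 3.5

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(F)$, and let $\mathcal H$ be the orthogonal complement of the affine functions. Put $\ell=-f'/f$.

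Under (G), the function $gf$ and its derivative are integrable, so $E[g'(\varepsilon)]=E[g(\varepsilon)\ell(\varepsilon)]$. Also $E[I\{\varepsilon\le y\}\ell(\varepsilon)]=-f(y)$. Hence $b_g(y)=-\langle r_{g,y},\ell\rangle$.

The projection of $\ell$ onto $\mathcal H$ is $\ell_1(y)=\ell(y)-y/\sigma^2$. It has squared norm $J-\sigma^{-2}$, and it vanishes exactly for normal errors. In that case $b_g=0$ under (C), so $R_g=V_g\le V_{\tilde g}=R_{\tilde g}$, with equality for $g=\tilde g$.

Otherwise $\kappa>1$. Let $e_0$ be the normalization of $\ell_1$, and define $Tx=x+(\kappa-1)\langle x,e_0\rangle e_0$ on $\mathcal H$. By (2.2),
$$R_g(y)=\langle r_{g,y},Tr_{g,y}\rangle.\tag{B.5}$$

*Upper bound.* We use Kantorovich's inequality, as in the classical bound for the efficiency of least squares [Watson (1955)]. Put $r=r_{g,y}$ and $x=r_{\tilde g,y}$. Both are nonzero, since $g$ is continuous and $f$ is positive. With $t=\langle r,e_0\rangle^2/\langle r,r\rangle$,
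$$\frac{\langle r,Tr\rangle\langle r,T^{-1}r\rangle}{\langle r,r\rangle^2}=1+t(1-t)\frac{(\kappa-1)^2}\kappa\le\frac{(1+\kappa)^2}{4\kappa}.$$
Since $r$ is an orthogonal projection of $x$,
$$\langle r,r\rangle^2=\langle r,x\rangle^2\le\langle r,T^{-1}r\rangle\langle x,Tx\rangle.$$
These two inequalities give the upper bound. Taking $\tilde g(y)=y$, integrating and using Theorem 3.1 gives the last claim of the theorem.

*Sharpness.* The function $b_1$ is continuous and integrates to zero. It is not identically zero, because $b_1'=-\ell_1f$. The function $V_1$ is continuous and positive. So near a boundary point of $\{b_1\ne0\}$ there is a $y$ for which $\alpha=\langle r_{1,y},e_0\rangle$ satisfies
$$0<(1+\kappa^2)\alpha^2<V_1(y).$$
We can then choose a unit vector $e_1\in\mathcal H$, orthogonal to $e_0$, with $\langle r_{1,y},e_1\rangle=\kappa\alpha$. Put
$$x=\alpha(e_0+\kappa e_1),\qquad g_2=r_{1,y}-x,\qquad g_3=e_0-e_1.$$
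The function $g_2$ is nonzero and orthogonal to $e_0$ and $e_1$. For $\tilde g=(g_1,g_2)^T$ and $g=(g_1,g_2,g_3)^T$ we obtain
$$r_{\tilde g,y}=x,\qquad r_{g,y}=\tfrac12\alpha(1+\kappa)(e_0+e_1).$$
The quadratic form in (B.5) takes the values $\alpha^2\kappa(1+\kappa)$ and $\alpha^2(1+\kappa)^3/4$, whose ratio is the asserted constant.

Finally, approximate $g_2$ and $g_3$ in $L^2(F)$ by functions $\psi-E\psi(\varepsilon)$ with $\psi$ smooth and compactly supported. The resulting vectors satisfy (G) and (C), and the projections converge. $\square$

## C Appendix: Proofs for the heteroscedastic model

### Proof of Theorem 4.1

For $g(y)=y$ the bias (4.1) is $\xi f-\beta_1u$. Since $u'(y)=-yf(y)$ and $u$ vanishes at $\pm\infty$, we have $\int yf(y)u(y)\,dy=0$. By (A.3),
$$\|\xi f\|^2-\|\xi f-\beta_1u\|^2=\beta_1^2\int(2fu-u^2)=\beta_1^2\int V_1.$$
The variances agree, so the first claim follows.

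For $g(y)=(y,y^2-1)^T$ the bias is $\xi f-c$. Here $c(y)=E[Q(\varepsilon)I\{\varepsilon>y\}]$, and $Q$ is the polynomial of degree at most two with
$$E[Q(\varepsilon)H(\varepsilon)]=E[\xi(\varepsilon)H'(\varepsilon)]$$
for all such polynomials $H$. Multiplying $\xi$ by a large constant makes the variance negligible. So it suffices to show that $\|c\|/\|\xi f\|$ is unbounded. This ratio is unchanged by an affine change of variable, under which $\xi$ stays affine. We may therefore dispense with standardization.

Fix $0<p<1$, and take
$$F=(1-p)N(0,ps^2)+pN(1,s^2),\qquad\xi(y)=y.$$
Use the basis $1-y,\ y,\ y(y-1)/s$. As $s\downarrow0$, it converges in mean square to $(1,0,-\sqrt pZ)$ on the first component and to $(0,1,Z)$ on the second. Its Gram matrix tends to $\operatorname{diag}(1-p,\ p,\ p(2-p))$. The three numbers $sE[\xi(\varepsilon)H'(\varepsilon)]$ tend to $(0,0,p)$.

So the coefficients of $sQ$ tend to $(0,0,1/(2-p))$, and
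$$s\,c(\sqrt p\,sz)\to-\frac{(1-p)\sqrt p}{2-p}\,\varphi(z).$$
On the other hand, $s\|\xi f\|^2\to p^2\|\varphi\|^2$. By Fatou's lemma,
$$\liminf_{s\downarrow0}\frac{\|c\|^2}{\|\xi f\|^2}\ge\frac{(1-p)^2}{(2-p)^2\sqrt p}.$$
The right hand side tends to infinity as $p\downarrow0$. $\square$

## D References

M. Akritas and I. Van Keilegom (2001). *Non-parametric estimation of the residual distribution.* Scand. J. Statist. 28, 549–567.

L. Berwald (1947). *Verallgemeinerung eines Mittelwertsatzes von J. Favard für positive konkave Funktionen.* Acta Math. 79, 17–37.

L. Goldstein and G. Reinert (1997). *Stein's method and the zero bias transformation with application to simple random sampling.* Ann. Appl. Probab. 7, 935–952.

G. H. Hardy, J. E. Littlewood and G. Pólya (1952). *Inequalities*, second edition. Cambridge University Press.

N. L. Hjort, I. W. McKeague and I. Van Keilegom (2009). *Extending the scope of empirical likelihood.* Ann. Statist. 37, 1079–1111.

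S. Karlin, F. Proschan and R. E. Barlow (1961). *Moment inequalities of Pólya frequency functions.* Pacific J. Math. 11, 1023–1033.

S. Kiwitt, E.-R. Nagel and N. Neumeyer (2008). *Empirical likelihood estimators for the error distribution in nonparametric regression models.* Math. Methods Statist. 17, 241–260. Preprint, Ruhr-Universität Bochum, October 2005.

V. Oryshchenko and R. J. Smith (2019). *Improved density and distribution function estimation.* Electron. J. Statist. 13. arXiv:1711.04793.

J. Qin and J. Lawless (1994). *Empirical likelihood and general estimating equations.* Ann. Statist. 22, 300–325.

A. Stuart (1954). *The correlation between variate-values and ranks in samples from a continuous distribution.* British J. Statist. Psych. 7, 37–44.

G. S. Watson (1955). *Serial correlation in regression analysis. I.* Biometrika 42, 327–341.

B. Zhang (1997). *Estimating a distribution function in the presence of auxiliary information.* Metrika 46, 221–244.
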